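# Arbitrarily Slow Convergence of Minimum Times in Neumann Boundary Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equation $u_t-\Delta u+u=0$ on a smooth bounded domain is steered into an $L^2$-ball by a bounded, spatially uniform boundary flux. For any prescribed modulus of continuity, $C^\infty$ data are constructed for which the optimal control is constant and the minimum time is continuous under perturbations, but violates that modulus as the radius increases. No sequence of finite dimensional approximations with continuous linear restriction operators and prescribed radii has a rate of convergence valid for all smooth data. For linear finite elements on uniform grids of an interval and suitable data, the minimum times converge, but their errors exceed a prescribed null sequence on every fine grid.

## 1. INTRODUCTION

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded domain with $C^\infty$ boundary $\Gamma$, which carries counting measure if $d=1$. Let $(\cdot,\cdot)$ and $\|\cdot\|$ refer to the real space $E=L^2(\Omega)$, and put $e=|\Gamma|^{-1/2}$. Our control system (C) is

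$$(1.1)\qquad u_t-\Delta u+u=0\ \text{ in }\Omega,\qquad \partial_\nu u=f(t)e\ \text{ on }\Gamma,\qquad u(0)=u^0,$$

with measurable controls $|f|\le1$. The set $\mathcal R_t$ of states reachable at time $t$ is closed and convex, and is continuous in $t$ for the Hausdorff distance. For a target ball with centre $u^1$ and radius $\varepsilon>0$, the minimum time is

$$(1.2)\qquad t^*_\varepsilon=\inf\{t\ge0\mid g(t)\le\varepsilon\},\qquad g(t)=\operatorname{dist}(u^1,\mathcal R_t).$$

**Remark.** Let $\Omega$ be a ball and let $u^0,u^1$ be radial (even, if $d=1$). Averaging over the orthogonal group shows that $g$ is unchanged if all fluxes in the unit ball of $L^2(\Gamma)$ are admitted. In a ball our examples will be radial. They therefore also belong to the Neumann problem of Hoppe [9; Section 5].

An approximating system $(C_n)$ provides a normed space $E_n$, reachable sets $\mathcal R_{t,n}\subset E_n$, a restriction operator $R_n$ and a correction $\eta_n$ of the radius. Its minimum time is

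$$(1.3)\qquad t_n^*=\inf\{t\ge0\mid g_n(t)\le\varepsilon+\eta_n\},\qquad g_n(t)=\operatorname{dist}(R_nu^1,\mathcal R_{t,n}).$$

We call the data *regular* if $0<t^*_\varepsilon<\infty$ and $g<\varepsilon$ on some interval $(t^*_\varepsilon,t^*_\varepsilon+\delta)$. For regular data, $t_n^*\to t^*_\varepsilon$ whenever $g_n\to g$ locally uniformly and $\eta_n\to0$. In particular, the minimum time is continuous at such data as a function of $(u^0,u^1,\varepsilon)$.

Hoppe [9] studies the convergence of minimum times without a transversality condition and gives no rate. Related approximation results are found in [10], [11], and, for balls centred at the origin, in [13], [14]. The closest quantitative work known to us is that of Bonifacius and Pieper [4] on strong stability and of Bonifacius, Pieper and Vexler [5], who obtain algebraic rates under a linearized Slater condition. For the description (1.2) by distance problems see [3]. A different pathology of parabolic boundary control, infinitely many switchings, was exhibited by Christof [6].

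A trajectory that only grazes the target can make the minimum time discontinuous, which rules out uniform error bounds. Since (1.1) is analytic in time, one might still expect a Łojasiewicz inequality. After a slight enlargement of the radius, it would give an algebraic rate with a constant and an exponent depending on the data. We show that this expectation is correct if $u^1\in H^1(\Omega)$ and the terminal mismatch has nonzero mean on $\Gamma$ (Theorem 4.4), and that in general no rate at all is available. For one fixed smooth $u^0$ we prove the following.

* For every modulus $\omega$ there are regular $C^\infty$ data with optimal control $f\equiv1$ and $t^*_\varepsilon-t^*_{\varepsilon+\delta}\ge\omega(\delta)$ for all small $\delta>0$ (Theorem 4.1).
* For all finite dimensional systems $(C_n)$ with continuous linear $R_n$ and prescribed $\eta_n$, and every null sequence $(\rho_n)$, some $C^\infty$ data give $|t_n^*-t^*_\varepsilon|\ge\rho_n$ infinitely often. The same holds for all methods whose outputs depend continuously on the data (Theorem 4.3).
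* For linear finite elements on uniform grids of an interval, with $\eta_n=0$, some regular $C^\infty$ data give this inequality for all large $n$ (Theorem 5.2).

The examples are necessarily exceptional, because the monotone function $\varepsilon\mapsto t^*_\varepsilon$ is differentiable almost everywhere where it is finite. Dirichlet control is not treated.

In the construction, stopping the constant control a time $\tau$ too early increases the squared distance by a term of order $\tau^3$. Reversing the flux on a final interval of length about $\tau^2/16$ recovers a term of the same order. The Taylor series of $u^1$ at $\Gamma$ is chosen so that the two effects cancel to all orders. The remainder is then adjusted by the classical method of condensation of singularities.

## 2. THE BOUNDARY OBSERVATION FOR SMALL TIMES

Let $A$ be the Neumann realization of $-\Delta+1$, let $a(\cdot,\cdot)$ be its form on $H^1(\Omega)$, and put $S(t)=e^{-tA}$ and $Bq=\int_\Gamma qe$. Let $z$ solve $-\Delta z+z=0$, $\partial_\nu z=e$. Then $z$ is smooth, $z\notin D(A)$ and $a(z,q)=Bq$. The solution of (1.1) is

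$$(2.1)\qquad u(t)=S(t)u^0+\int_0^tAS(s)z\,f(t-s)\,ds .$$

We introduce the step response $U(s)=(I-S(s))z$ and the functions

$$(2.2)\qquad \phi_q(s)=BS(s)q=(q,AS(s)z),\qquad \Phi_q(\xi)=4(q,U(\xi^2))=4\int_0^{\xi^2}\phi_q(s)\,ds .$$

They are analytic for positive arguments.

Let $X$ be the Fréchet space $C^\infty(\overline\Omega)$, or its radial subspace if $\Omega$ is a ball. Let $X_c$ consist of its elements with compact support in $\Omega$. Fix $\varrho\in X$, positive in $\Omega$ and equal to $\operatorname{dist}(\cdot,\Gamma)$ near $\Gamma$. An element of $X$ is *flat* if it vanishes to infinite order on $\Gamma$. A function of $\xi$ is flat if it does so at $\xi=0$.

We use two known facts. First, $S(s)$ is positivity preserving, contracts $L^\infty$, and has a kernel with a Gaussian upper bound [7]. In particular,

$$(2.3)\qquad \Phi_q(\xi)=O(e^{-c/\xi^2}),\qquad q\in X_c,\quad c=c(q)>0 .$$

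Second, for $q,\tilde q\in C^\infty(\overline\Omega)$ the Neumann heat content has a complete asymptotic expansion as $s\downarrow0$ (see [1], [8]):

$$(2.4)\qquad (S(s)q,\tilde q)\sim\sum_{j\ge0}b_js^{j/2},\qquad b_1=0,\qquad b_3=\frac4{3\sqrt\pi}\int_\Gamma\partial_\nu q\,\partial_\nu\tilde q .$$

**Lemma 2.1.** *Let $q\in X$. Then $\phi_q(\xi^2)$ and $\|U(\xi^2)\|^2$ are $C^\infty$ functions of $\xi\ge0$, and*

$$(2.5)\qquad \|U(\xi^2)\|^2=\frac{8(\sqrt2-1)}{3\sqrt\pi}\xi^3+O(\xi^4),\qquad 0<K(s):=-\phi_z'(s)=(\pi s)^{-1/2}+O(1).$$

*Moreover, there are constants $\gamma_j>0$ such that*

$$(2.6)\qquad \phi_{\varrho^jq}(\xi^2)=\gamma_j(Bq)\,\xi^j+O(\xi^{j+1}),\qquad j\ge0 .$$

*Proof.* Put $F_q(\xi)=(S(\xi^2)q,z)$. By (2.4) and Borel's lemma, $F_q$ differs from a smooth function by a remainder which is $O(\xi^N)$ for all $N$. Analyticity of the semigroup gives $F_q^{(j)}(\xi)=O(\xi^{-j})$. Interpolation on $[\xi,2\xi]$ then shows that all derivatives of the remainder are $O(\xi^N)$ for all $N$. Hence $F_q$ is smooth on $[0,\infty)$.

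Since $F_q'(0)=0$, the function

$$\phi_q(\xi^2)=-\frac{F_q'(\xi)}{2\xi}=Bq-\frac{2\xi}{\sqrt\pi}\int_\Gamma e\,\partial_\nu q+O(\xi^2)$$

is smooth too. Together with $\|U(\xi^2)\|^2=F_z(0)-2F_z(\xi)+F_z(\sqrt2\xi)$ and $K(s)=\|AS(s/2)z\|^2$, this proves (2.5). It also proves (2.6) for $j=0,1$, with $\gamma_0=1$ and $\gamma_1=2/\sqrt\pi$.

For $j\ge2$ we have $\varrho^jq\in D(A)$ and $-A(\varrho^jq)=\varrho^{j-2}\tilde q$, where $\tilde q\in X$ equals $j(j-1)q$ on $\Gamma$. Thus $\phi_{\varrho^jq}(s)=\int_0^s\phi_{\varrho^{j-2}\tilde q}$, and induction gives (2.6) with $\gamma_j=2(j-1)\gamma_{j-2}$. #

By (2.6), $\Phi_q$ is flat whenever $q$ is flat. Conversely, such functions dominate every flat function.

**Lemma 2.2.** *For every flat continuous function $F$ on an interval $[0,\xi_0]$ there is a flat $q\in X$ with $\Phi_q(\xi)\ge|F(\xi)|$ for all small $\xi$.*

*Proof.* We have $\phi_q(s)=\int q\,d\mu_s$ with a positive measure $\mu_s$. By (2.6), $\int\varrho^j\,d\mu_s$ is comparable to $s^{j/2}$ for $j=0,1,2$ and small $s$. The Paley–Zygmund inequality yields $\mu_s\{\varrho\ge c\sqrt s\}\ge c$ for some $c>0$. For nondecreasing $\chi\ge0$ and small $\xi$ it follows that

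$$\Phi_{\chi(\varrho)}(\xi)\ge c\,\xi^2\chi(c\xi/2).$$

Let $\chi_0(x)$ be the supremum of $|F(\xi)|/(c\xi^2)$ over $0<\xi\le\min(2x/c,\xi_0)$. Put $\chi(x)=\int\chi_0(xt)b(t)\,dt$, where $0\le b\in C_c^\infty(1,2)$ has integral one. Then $\chi\ge\chi_0$ is nondecreasing and $|\chi^{(j)}(x)|\le C_jx^{-j}\chi_0(2x)$. So $\chi$ is smooth and flat, and $q=\chi(\varrho)$ has the required property. #

Fix orthonormal eigenfunctions $\varphi_1,\varphi_2,\varphi_3\in X$ of $A$ with distinct eigenvalues $\lambda_j$, where $\varphi_1$ is constant.

**Lemma 2.3.** *The numbers $(q,\varphi_j)$ and $(q,z)$, together with the values of $\Phi_q,\Phi_q',\Phi_q''$ at finitely many positive points, can be prescribed arbitrarily by a choice of $q\in X_c$.*

*Proof.* Since $X_c$ is $L^2$-dense in $X$, it suffices to prove that the vectors $\varphi_j$, $z$ and $A^iS(\sigma_l)z$ are linearly independent, for $i=0,1,2$ and distinct $\sigma_l>0$. A linear relation has the form

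$$\sum c_j\varphi_j+Q(A)z=0,\qquad Q(\lambda)=c+\sum Q_l(\lambda)e^{-\sigma_l\lambda},$$

with polynomials $Q_l$. As $z\notin D(A)$, the function $Q$ vanishes on an unbounded set of eigenvalues. Inspection of its dominant term as $\lambda\to\infty$ shows that $c$ and all $Q_l$ vanish. Then $c_j=0$ as well. #

## 3. THE DISTANCE TO THE REACHABLE SETS

Choose $w=\sum_{j=1}^3\alpha_j\varphi_j$ with all $\alpha_j\ne0$ and $BAw=1$. This is possible because $B\varphi_1\neq0$. Put

$$y(\tau)=(e^{\tau A}-I)w,\qquad m(\tau)=\|y(\tau)\|^2-2\sum_{j=1}^3\pi_j\alpha_j(e^{\lambda_j\tau}-1).$$

The matrix $(\alpha_j\lambda_j^i)_{i,j=1}^3$ is invertible, so we can fix the numbers $\pi_j$ such that

$$(3.1)\qquad m(\tau)=\tau^3/12+O(\tau^4).$$

The terminal mismatch $p$ will be subject to the four linear conditions

$$(3.2)\qquad (p,\varphi_j)=\pi_j\quad(j=1,2,3),\qquad (p,z)=-2-(p,(A-I)^2w).$$

The last one is needed only for Section 5. For such $p$,

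$$(3.3)\qquad \|p-y(\tau)+2U(\xi^2)\|^2=\|p\|^2+\Phi_p(\xi)+H(\tau,\xi),$$

where $H(\tau,\xi)=m(\tau)-4(y(\tau),U(\xi^2))+4\|U(\xi^2)\|^2$ does not depend on $p$.

By (3.1) and $BAw=1$,

$$\partial_\tau H=\tfrac14\tau^2M(\tau)^2-4\xi^2N(\tau,\xi)^2,$$

with $M,N$ analytic near the origin and equal to one there. For small $\tau,\xi\ge0$ this has the sign of $\tau M-4\xi N$, which increases with $\tau$. Hence there are $\tau_0,\xi_0>0$ and an analytic function $\tau_\xi=4\xi+O(\xi^2)$, positive on $(0,\xi_0]$, such that $\tau_\xi$ is the unique minimizer of $H(\cdot,\xi)$ on $[0,\tau_0]$ for $0\le\xi\le\xi_0$. By Lemma 2.1 the minimum is smooth on $[0,\xi_0]$, and

$$(3.4)\qquad H(\tau_\xi,\xi)=-\frac{16\kappa}{3\sqrt\pi}\,\xi^3+O(\xi^4),\qquad \kappa=2\sqrt\pi-2(\sqrt2-1)>2 .$$

For any $p\in X$ define

$$\Psi_p(\xi)=\Phi_p(\xi)+H(\tau_\xi,\xi).$$

This function is analytic on $(0,\xi_0]$, and $\Psi_{p+q}=\Psi_p+\Phi_q$.

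**Lemma 3.1.** *There is $p_0\in X$, vanishing on $\Gamma$ and satisfying (3.2), such that $\Psi_{p_0}$ is flat and $\Psi_{p_0}(\xi)\ge e^{-1/\xi}$ for small $\xi>0$.*

*Proof.* By (2.6), the Taylor series of $\Phi_{\varrho^j}$ starts with a nonzero multiple of $\xi^{j+2}$. We can thus choose $c_1,c_2,\dots$ successively so that $\sum c_j\Phi_{\varrho^j}$ formally cancels the Taylor series of $H(\tau_\xi,\xi)$. Borel's lemma gives a smooth $\chi$ with Taylor series $\sum_{j\ge1}c_jx^j$. Applying (2.6) to the Taylor remainders shows that $\Psi_{\chi(\varrho)}$ is flat.

Add to $\chi(\varrho)$ the function given by Lemma 2.2 for $F=|\Psi_{\chi(\varrho)}|+2e^{-1/\xi}$. Then add an element of $X_c$ to achieve (3.2), using Lemma 2.3. The assertion follows from (2.3). #

Set

$$\mathcal D=\{q\in X_c\mid q\perp\varphi_1,\varphi_2,\varphi_3,z\},\qquad \mathcal P=\{p_0+q\mid q\in\mathcal D,\ \|q\|_{C^2}<1\},$$

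and let $\overline{\mathcal P}$ be the closure of $\mathcal P$ in $X$. We now fix $0<T\le\min(\tau_0,\xi_0^2)$ so small that $\Psi_{p_0}>0$ on $J=(0,\sqrt T\,]$ and that all $p\in\overline{\mathcal P}$ satisfy

$$(3.5)\qquad \phi_p'(s)-\phi_{y(\tau)}'(s)-2K(s)>0,\qquad 0<s\le T,\quad 0\le\tau\le T,$$

$$(3.6)\qquad (p,\mathcal E_0)\le-T,\qquad \mathcal E_0:=T(A-I)^2w+(I-S(T))(A^{-1}-I)z .$$

To see that (3.5) can be achieved, note that (3.4), the flatness of $\Psi_{p_0}$ and Lemma 2.1 give $\phi_{p_0}'(s)=\kappa(\pi s)^{-1/2}+O(1)$. For $q=p-p_0\in D(A)$, the derivative $\phi_q'=-BS(\cdot)Aq$ is uniformly bounded. The left side of (3.5) is therefore $(\kappa-2)(\pi s)^{-1/2}+O(1)$, uniformly in $p$ and $\tau$.

For (3.6), note that $\overline{\mathcal P}$ is bounded in $H^1(\Omega)$. As $T\to0$ we thus have, uniformly in $p$,

$$T^{-1}(p,\mathcal E_0)\to(p,(A-I)^2w)+a(p,A^{-1}z-z)=(p,(A-I)^2w)+(p,z)-Bp=-2 .$$

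With $p\in\overline{\mathcal P}$ we associate the smooth data

$$(3.7)\qquad u^0=z+e^{TA}w,\qquad u^1=z+w+p,\qquad \varepsilon=\|p\|>0 .$$

The initial state is the same for all $p$, and the control $f\equiv1$ shows that $t^*_\varepsilon\le T$.

Choose $\xi_*\in(0,\sqrt T)$ with $\tau_\xi+\xi^2<T$ for $\xi\le\xi_*$. For $0<\xi<\xi_*$ let $f_\xi$ be the control on $(0,T-\tau_\xi)$ which equals $-1$ on the final interval of length $\xi^2$ and $+1$ before.

**Theorem 3.2.** *Let $p\in\overline{\mathcal P}$, with data (3.7).*

(i) *The control $f_\xi$ leaves at time $T-\tau_\xi$ the mismatch $r_\xi=p-y(\tau_\xi)+2U(\xi^2)$, and $\|r_\xi\|^2=\varepsilon^2+\Psi_p(\xi)$.*

(ii) *If $\Psi_p>0$ on $J$, then the data are regular, $t^*_\varepsilon=T$, and $f\equiv1$ is the only optimal control.*

*Proof.* Write $t=T-\tau$ and $f(t-s)=1-v(s)$ with $0\le v\le2$. By (2.1),

$$(3.8)\qquad r:=u^1-u(t)=p-y(\tau)+\int_0^tAS(s)z\,v(s)\,ds .$$

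Together with (3.3), this gives (i).

Let $0\le\tau<T$. By convexity, $v$ minimizes $\|r\|$ if $v=2$ where $\phi_r<0$ and $v=0$ where $\phi_r>0$. Consider $v=2\cdot\mathbf 1_{(0,\sigma)}$, for which $r=p-y(\tau)+2U(\sigma)$. By (3.5),

$$\phi_r'(s)=\phi_p'(s)-\phi_{y(\tau)}'(s)-2K(s)+2K(s+\sigma)>0,\qquad 0<s\le t .$$

Moreover, $\|r\|^2$ is a $C^1$ function of $\sigma\in[0,t]$ with derivative $4\phi_r(\sigma)$. Choose $\sigma$ to minimize it. Then $\phi_r(\sigma)\le0$ if $\sigma>0$, and $\phi_r(\sigma)\ge0$ if $\sigma<t$. Since $\phi_r$ is increasing, this $v$ is optimal among all controls. Consequently

$$(3.9)\qquad g(T-\tau)^2-\varepsilon^2=\min_{0\le\xi\le\sqrt{T-\tau}}\big(\Phi_p(\xi)+H(\tau,\xi)\big),$$

and this is also true for $\tau=T$.

Let $\tau>0$. The expression being minimized equals $m(\tau)>0$ at $\xi=0$, and is at least $\Psi_p(\xi)>0$ for $\xi>0$. Thus $g>\varepsilon$ on $[0,T)$ and $t^*_\varepsilon=T$.

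For $\tau=0$, (3.8) gives $\|r\|^2\ge\varepsilon^2+2\int_0^T\phi_pv$. Here $\phi_p>0$ on $(0,T]$, by (3.5) and $\phi_p(0)=0$. Hence only $v=0$ reaches the ball at time $T$.

Finally, for small $\tau<0$ the choice $v=0$ gives $g(T-\tau)^2\le\varepsilon^2+m(\tau)<\varepsilon^2$. #

It remains to make $\Psi_p$ extremely small at suitable points. For a finite set $Z\subset(0,\xi_*)$, let $\mathcal P(Z)$ consist of those $p\in\mathcal P$ for which

$$\Psi_p>0\ \text{ on }J\setminus Z,\qquad \Psi_p=0\ \text{ and }\ \Psi_p''>0\ \text{ on }Z .$$

Let $\mathcal D(Z)$ consist of those $q\in\mathcal D$ for which $\Phi_q=\Phi_q'=0$ on $Z$. We have $p_0\in\mathcal P(\emptyset)$. Neighbourhoods and balls will refer to a complete metric defining the topology of $X$.

**Lemma 3.3.** *Let $p\in\mathcal P(Z)$ and let $\mathcal N$ be a neighbourhood of $p$.*

(i) *If $q\in\mathcal D(Z)$, then $p+\lambda q\in\mathcal P(Z)$ for small $|\lambda|$.*

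(ii) *For each $\xi\in Z$, the set $\mathcal N$ meets $\mathcal P(Z\setminus\{\xi\})$.*

(iii) *For each $\xi'>0$ there is $\xi\in(0,\xi')\setminus Z$ such that $\mathcal N$ meets $\mathcal P(Z\cup\{\xi\})$.*

*Proof.* By (2.3) and Lemma 3.1, $\Psi_p$ is flat, and $\Phi_q/\Psi_p\to0$ as $\xi\to0$ for every $q\in X_c$. For $q\in\mathcal D(Z)$ this quotient therefore extends continuously to $[0,\sqrt T\,]$, which proves (i).

For (ii), choose $q\in\mathcal D(Z\setminus\{\xi\})$ with $\Phi_q(\xi)=1$ by Lemma 2.3. Then $\Phi_q/\Psi_p$ is bounded below on $J\setminus Z$, and $p+\lambda q$ has the required properties for small $\lambda>0$.

For (iii) we may assume $\xi'<\min(Z\cup\{\xi_*\})$. Lemma 2.2, applied to $\Psi_p(\xi)/\xi$, gives a flat $q_\infty$ with $\Phi_{q_\infty}/\Psi_p\to\infty$ as $\xi\to0$. After adding an element of $X_c$, we may assume that $q_\infty$ satisfies the finitely many linear conditions defining $\mathcal D(Z)$. A flat function is the limit in $X$ of its cutoffs away from $\Gamma$. Correcting these cutoffs by Lemma 2.3, we obtain $q_j\in\mathcal D(Z)$ with $q_j\to q_\infty$.

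The functions $\Phi_{q_j}$ converge in $C^2$ on compact subsets of $J$. Hence the continuous quotients $\Phi_{q_j}/\Psi_p$ converge uniformly there to $\Phi_{q_\infty}/\Psi_p$. Their maxima $M_j$ therefore tend to infinity and, for large $j$, are attained only in $(0,\xi')$.

For large $j$, the function $\tilde p=p-q_j/M_j$ lies in $\mathcal P$ and in the interior of $\mathcal N$, and $\Psi_{\tilde p}\ge0$ on $J$. The zeros of $\Psi_{\tilde p}$ in $J$ are the nondegenerate zeros $Z$ and a nonempty compact set $Z'\subset(0,\xi')$. By analyticity, $Z'$ is finite.

Pick $\xi\in Z'$ and choose $q\in\mathcal D(Z\cup\{\xi\})$ with $\Phi_q''(\xi)=1$ and $\Phi_q=1$ on $Z'\setminus\{\xi\}$. Near $Z'$ we have $\Phi_q>0$ except at $\xi$, and away from $Z'$ the quotient $\Phi_q/\Psi_{\tilde p}$ is bounded. Thus $\tilde p+\lambda q\in\mathcal N\cap\mathcal P(Z\cup\{\xi\})$ for small $\lambda>0$. #

**Theorem 3.4.** *For every positive function $\beta$ on $(0,\xi_*)$ there are $p\in\overline{\mathcal P}$ and a sequence $\xi_k\downarrow0$ in $(0,\xi_*)$ such that $\Psi_p>0$ on $J$ and*

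$$(3.10)\qquad \Psi_p(\xi_k)<\beta(\xi_{k+1}),\qquad k\ge1 .$$

*Proof.* Lemma 3.3(iii) gives some $p_1\in\mathcal P(\{\xi_1\})$. Suppose that $p_k\in\mathcal P(\{\xi_k\})$ and a closed ball $\mathcal B_k$ around it have been chosen. The interior of $\mathcal B_k$ contains an element of $\mathcal P(\{\xi_k,\xi_{k+1}\})$ for some $\xi_{k+1}<\xi_k/2$. By Lemma 3.3(ii), it also contains an element $p_{k+1}\in\mathcal P(\{\xi_{k+1}\})$ with

$$\Psi_{p_{k+1}}(\xi_k)<\beta(\xi_{k+1}),\qquad \Psi_{p_{k+1}}>0\ \text{ on }[\xi_k,\sqrt T\,].$$

Both conditions are open. They hold on a closed ball $\mathcal B_{k+1}\subset\mathcal B_k$ around $p_{k+1}$ of radius at most $1/k$. The common point of these balls is the required $p$. #

## 4. SLOW CONVERGENCE OF MINIMUM TIMES

From now on, $(\rho_n)$ is an arbitrary sequence of positive numbers tending to zero.

**Theorem 4.1.** *Let $\omega(\delta)\to0$ as $\delta\downarrow0$. There are regular $C^\infty$ data of the form (3.7), with minimum time $T$ and unique optimal control $f\equiv1$, such that*

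$$(4.1)\qquad t^*_\varepsilon-t^*_{\varepsilon+\delta}\ge\omega(\delta)\qquad\text{for all sufficiently small }\delta>0 .$$

*For small $\delta>0$, the minimum time also drops by at least $\omega(\delta)$ if the radius is kept and $u^0$ is replaced by $u^0+\delta p$.*

*Proof.* For $0<\xi<\xi_*$ choose $\delta(\xi)\in(0,\xi)$ such that $\omega\le\tau_\xi$ on $(0,\delta(\xi)]$. Apply Theorem 3.4 with $\beta(\xi)=\delta(\xi)^2$. Theorem 3.2(ii) gives the stated properties of the data.

For small $\delta$, let $k$ be the largest index with $\delta\le\delta(\xi_k)$, and put $t_k=T-\tau_{\xi_k}$. Then $t_k\le T-\omega(\delta)$. Since $\delta(\xi_{k+1})<\delta$, Theorem 3.2(i) and (3.10) give

$$g(t_k)^2\le\|r_{\xi_k}\|^2\le\varepsilon^2+\delta^2 .$$

This proves (4.1).

From the initial state $u^0+\delta p$, the same control leaves a squared mismatch of at most

$$\varepsilon^2-2\delta\,(r_{\xi_k},S(t_k)p)+(1+\varepsilon^2)\delta^2 .$$

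As $\delta\to0$ we have $k\to\infty$, and the scalar product tends to $(p,S(T)p)>0$. The expression is therefore less than $\varepsilon^2$ for small $\delta$. #

A natural way to secure convergence is to enlarge the radius by more than the discretization error; compare [9; Theorem 4.1]. The resulting convergence can be arbitrarily slow, however accurate the discretization is.

**Corollary 4.2.** *Let $0<\eta_n\to0$. Suppose that $\sup_{[0,T]}|g_n-g|=o(\eta_n)$ for the initial state (3.7) and every smooth $u^1$. Then there are regular $C^\infty$ data for which $t_n^*\to t^*_\varepsilon$ and $t^*_\varepsilon-t_n^*\ge\rho_n$ for all large $n$.*

*Proof.* Apply Theorem 4.1 with $\omega(\delta)=\sup\{\rho_n\mid\eta_n\le2\delta\}$. For large $n$ we have $t^*_{\varepsilon+2\eta_n}\le t_n^*\le t^*_{\varepsilon+\eta_n/2}$. #

The next theorem requires neither stability nor consistency.

**Theorem 4.3.** *Fix $u^0$ as in (3.7). Let $t_n$, $n\in\mathbb N$, be functions of $(u^1,\varepsilon)\in C^\infty(\overline\Omega)\times(0,\infty)$ with values in $[0,\infty]$. Suppose that each $t_n$ is either*

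(a) *upper semicontinuous, or*

(b) *of the form (1.3), with $\dim E_n<\infty$, with $R_n$ linear and continuous on $C^\infty(\overline\Omega)$, and with $\mathcal R_{t,n}$ and $\eta_n\in\mathbb R$ independent of $(u^1,\varepsilon)$.*

*Then there are $C^\infty$ data with $t^*_\varepsilon\le T$ such that $|t_n-t^*_\varepsilon|\ge\rho_n$ for infinitely many $n$. If $t_n\to t^*_\varepsilon$ for all smooth data with $t^*_\varepsilon\le T$, these data can be chosen regular, with optimal control $f\equiv1$.*

*Proof.* If convergence fails for some such data, they prove the first assertion. So assume convergence, and regard $t_n$ as a function of $p$ through (3.7).

Start from $p_0$. Suppose that $p_k\in\mathcal P(\emptyset)$ and a closed ball $\mathcal B_k$ around it are given. By Lemma 3.3(iii), the interior of $\mathcal B_k$ contains some $\tilde p\in\mathcal P(\{\xi\})$. By Theorem 3.2(i), its minimum time is at most $T-\tau_\xi$. Hence there is $n>k$ with

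$$(4.2)\qquad t_n(\tilde p)<T-\rho_n .$$

We claim that $\tilde p$ can be chosen so that (4.2) holds on a neighbourhood of it. In case (a) this is automatic.

In case (b) there is $t<T-\rho_n$ with $g_n(t)\le\|\tilde p\|+\eta_n$. As $\mathcal D(\{\xi\})$ is infinite dimensional, it contains $q\ne0$ with $R_nq=0$ and $(\tilde p,q)\ge0$. Replace $\tilde p$ by $\tilde p+\lambda q$ with small $\lambda>0$, as Lemma 3.3(i) permits. This leaves $g_n$ unchanged and strictly increases $\|\tilde p\|$. The inequality for $g_n(t)$ becomes strict and thus persists on a neighbourhood, which proves the claim.

By Lemma 3.3(ii), this neighbourhood contains some $p_{k+1}\in\mathcal P(\emptyset)$ interior to $\mathcal B_k$. Choose a closed ball $\mathcal B_{k+1}\subset\mathcal B_k$ around $p_{k+1}$, of radius at most $2^{-k}$, on which $t_n<T-\rho_n$ and $\Psi_p>0$ on $[2^{-k}\sqrt T,\sqrt T\,]$. The common point $p$ of these balls satisfies the hypothesis of Theorem 3.2(ii), and $t_n(p)<T-\rho_n$ infinitely often. #

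In all these examples the terminal mismatch vanishes on $\Gamma$. A degeneracy of this kind is necessary.

**Theorem 4.4.** *Let $u^0\in E$, $u^1\in H^1(\Omega)$ and $0<t^*=t^*_\varepsilon<\infty$. Let $p=u^1-u(t^*)$ for an optimal trajectory $u$. If $\int_\Gamma p\neq0$, there are $C,\alpha>0$ such that*

$$0\le t^*_\varepsilon-t^*_{\varepsilon+\delta}\le C\delta^\alpha\qquad\text{for all small }\delta>0 .$$

*Proof.* Let $u^1-p(t)$ be the point of $\mathcal R_t$ nearest to $u^1$. Then $p(t)\to p$ in $E$ as $t\to t^*$. Since $z\in H^{4/3}(\Omega)=D(A^{2/3})$, formula (2.1) shows that the sets $\mathcal R_t$ are uniformly bounded in $D(A^{5/8})$ for $t$ near $t^*$. Hence $p(t)\to p$ in $H^1(\Omega)$, and $\phi_{p(t)}\to\phi_p$ uniformly on the half-plane $\operatorname{Re}s\ge0$.

Because $\phi_p(0)\ne0$, Hurwitz's theorem gives $0<\sigma<t_1<t^*$ and an integer $M$ with the following property. For $t_1\le t\le t^*$, the function $\phi_{p(t)}$ has the sign of $Bp$ on $[0,\sigma]$ and at most $M$ zeros in $[\sigma,t^*]$. A control producing the nearest point satisfies $f(t-s)=\operatorname{sign}\phi_{p(t)}(s)$ almost everywhere. Therefore $g(t)^2-\varepsilon^2$ is the minimum of

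$$\Lambda(t,s_1,\dots,s_M)=\Big\|u^1-S(t)u^0-\operatorname{sign}(Bp)\sum_{i=0}^M(-1)^i\big(S(s_i)-S(s_{i+1})\big)z\Big\|^2-\varepsilon^2$$

over $\sigma\le s_1\le\dots\le s_M\le t$, where $s_0=0$ and $s_{M+1}=t$.

These inequalities and $t_1\le t\le t^*$ define a compact polytope. The function $\Lambda$ is analytic near it and nonnegative on it, and its zeros there have $t=t^*$. By the Łojasiewicz inequality [2; Theorem 6.4], if the zeros of one analytic function on a compact polytope are zeros of a second, then the absolute value of the first dominates a positive multiple of a power of that of the second. Thus $g(t)^2-\varepsilon^2\ge c(t^*-t)^N$ on $[t_1,t^*]$ for some $c,N>0$. For small $\delta$ we may insert $t=t^*_{\varepsilon+\delta}$, which gives the assertion with $\alpha=1/N$. #

## 5. APPLICATION TO FINITE ELEMENTS

We turn to the Galerkin method of [9; Section 5] with the radius left unchanged. Let $\Omega=(-1,1)$ and $h=2/n$, and let $E_n$ be the space of continuous piecewise linear functions on the uniform grid. Let $R_n$ be the $L^2$-projection onto $E_n$. The system $(C_n)$ is

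$$(5.1)\qquad (u_n',\chi)+a(u_n,\chi)=f(t)B\chi\quad(\chi\in E_n),\qquad u_n(0)=R_nu^0,$$

and $t_n^*$ is given by (1.3) with $\eta_n=0$. The grid is symmetric, so the Remark in Section 1 applies to $(C_n)$ as well.

Let $A_n$ be the operator defined by $a$ on $E_n$, and let $z_n$ be the Ritz projection of $z$. Put $S_n(s)=e^{-sA_n}R_n$ and $U_n(s)=(I-S_n(s))z_n$. Then (2.1) has an exact discrete counterpart.

**Lemma 5.1.** *For $s>0$ and $q\in E$, the following limits hold weakly in $E$:*

$$(5.2)\qquad 12h^{-2}(S(s)-S_n(s))q\rightharpoonup s(A-I)^2S(s)q,$$

$$(5.3)\qquad 12h^{-2}(U(s)-U_n(s))\rightharpoonup W(s):=(I-S(s))(A^{-1}-I)z-s(A-I)^2S(s)z .$$

*Moreover, $g_n\to g$ locally uniformly for all $u^0,u^1\in E$.*

*Proof.* For smooth $v$, the nodal interpolant $I_nv$ minimizes $\|(v-\chi)_x\|$ over $\chi\in E_n$. It satisfies $\|v-I_nv\|=O(h^2)$ and $12h^{-2}\|(v-I_nv)_x\|^2\to\|v_{xx}\|^2$. By the minimal property of the Ritz projection, density and polarization, the Ritz projections $v_n,\tilde v_n$ of $v,\tilde v\in H^2(\Omega)$ satisfy

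$$12h^{-2}a(v-v_n,\tilde v-\tilde v_n)\to(v_{xx},\tilde v_{xx}).$$

Put $G=A^{-1}$ and $G_n=A_n^{-1}R_n$, so that $\|G-G_n\|=O(h^2)$. We have $(Gq)_{xx}=(G-I)q$ and $z_{xx}=z$. Galerkin orthogonality therefore gives

$$(5.4)\qquad 12h^{-2}(G-G_n)q\rightharpoonup(G-I)^2q,\qquad 12h^{-2}(z-z_n)\rightharpoonup(G-I)z .$$

As in the usual error analysis [12], we write

$$S(s)-S_n(s)=\frac1{2\pi i}\int e^{\zeta s}(I+\zeta G_n)^{-1}(G-G_n)(I+\zeta G)^{-1}\,d\zeta,$$

integrating upwards along the rays $\arg\zeta=\pm3\pi/4$. On these rays both inverses have norm at most $\sqrt2$, and for each $\zeta$ the first converges in norm to the second. By (5.4) and dominated convergence, the weak limit in (5.2) is

$$\frac1{2\pi i}\int e^{\zeta s}(A-I)^2(\zeta+A)^{-2}q\,d\zeta=s(A-I)^2S(s)q .$$

The same representation shows that $S_n(s)\to S(s)$ in norm. Hence (5.3) follows from (5.2), (5.4) and

$$U(s)-U_n(s)=(I-S_n(s))(z-z_n)-(S(s)-S_n(s))z .$$

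Finally, $S_n(t)u^0\to S(t)u^0$ locally uniformly by the Trotter–Kato theorem. Since $G_n\to G$ in norm, $A_nS_n(s)z_n\to AS(s)z$ for each $s>0$, and both sides are bounded by $s^{-1/2}a(z,z)^{1/2}$. By (2.1) and dominated convergence, the states converge uniformly with respect to admissible controls and bounded times. As $R_nu^1\to u^1$, the last assertion follows. #

**Theorem 5.2.** *For every positive null sequence $(\rho_n)$ there are regular data $u^0,u^1\in C^\infty[-1,1]$, $\varepsilon>0$, with unique optimal control $f\equiv1$, such that the minimum times of (5.1) satisfy*

$$t_n^*\to t^*_\varepsilon\qquad\text{and}\qquad t^*_\varepsilon-t_n^*\ge\rho_n\quad\text{for all large }n .$$

*Proof.* Consider the data (3.7), the control $f_\xi$ and the time $t=T-\tau_\xi$. The state $u(t)=S(t)u^0+U(t)-2U(\xi^2)$ and its discrete counterpart do not depend on $p$. By Lemma 5.1,

$$(5.5)\qquad 12h^{-2}(u(t)-u_n(t))\rightharpoonup\mathcal E_\xi:=t(A-I)^2S(t)u^0+W(t)-2W(\xi^2).$$

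Since $z\in D(A^{1/2})$, we have $sAS(s)A^{1/2}z\to0$ as $s\to0$. Thus $W(s)\to0$ in the dual of $H^1(\Omega)$. As $S(T)u^0=S(T)z+w$, it follows that $\mathcal E_\xi$ tends in this dual to the vector $\mathcal E_0$ of (3.6) as $\xi\to0$. Also, $r_\xi-p$ is independent of $p$ and tends to zero in $H^1(\Omega)$. By (3.6) there is $\bar\xi\in(0,\xi_*)$ such that

$$(r_\xi,\mathcal E_\xi)\le-T/2,\qquad 0<\xi<\bar\xi,\quad p\in\overline{\mathcal P}.$$

Fix such a $\xi$. The set $\overline{\mathcal P}$ is relatively compact in $E$, so the convergence (5.5) tested against $r_\xi$ is uniform in $p$. Moreover, $\|u(t)-u_n(t)\|=O(h^2)$. Hence there is an integer $n(\xi)\ge1/\xi$ such that, for all $n\ge n(\xi)$ and $p\in\overline{\mathcal P}$, we have $\rho_n\le\tau_\xi$ and

$$(5.6)\qquad g_n(T-\tau_\xi)^2\le\|r_\xi+u(t)-u_n(t)\|^2\le\varepsilon^2+\Psi_p(\xi)-\frac{Th^2}{24}.$$

Apply Theorem 3.4 with $\beta(\xi)=T/(6\,n(\xi)^2)$ for $\xi<\bar\xi$, and $\beta=1$ otherwise. By Theorem 3.2, the resulting data are regular, with minimum time $T$ and unique optimal control $f\equiv1$. Lemma 5.1 then gives $t_n^*\to T$.

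For large $n$, let $k$ be the largest index with $\xi_k<\bar\xi$ and $n(\xi_k)\le n$. Then $n<n(\xi_{k+1})$, and so

$$\Psi_p(\xi_k)<\beta(\xi_{k+1})<\frac{T}{6n^2}=\frac{Th^2}{24}.$$

By (5.6), the discrete system reaches its target ball at time $T-\tau_{\xi_k}$. Therefore $t_n^*\le T-\tau_{\xi_k}\le T-\rho_n$. #
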